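# Beyond the Multi-Query Dichotomy: Every Intermediate Query Size Can Be Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic zeroth-order (ZO) method in dimension $d$ may probe each sample along $q$ random directions, at a price of $q$ queries. Lin, Song and Xu analyzed two ways of aggregating the answers, averaging (ZO-Avg) and projection (ZO-Align). Their bounds are best at $q=1$ and $q=d$ respectively. We ask which query sizes can be optimal when the aggregation is itself optimal.

On smooth strongly convex problems with gradient noise of variance $\sigma^2$, optimal unbiased aggregation gives squared gradient norm $C_q/K$ after $K\to\infty$ queries. For additive noise, no algorithm using that query size does better in the local minimax sense. We prove that
$$C_q=\sigma^2\big(q+(d-q)w_q\big),\qquad 1\ge w_1\ge\dots\ge w_{d-1}\ge0,$$
and that every sequence satisfying these inequalities strictly arises from some noise law. Thus $q=d$ is always a worst choice, while any intermediate $q$ can beat both extremes by a factor arbitrarily close to $d/q$. The weights vanish once $q$ exceeds the Hausdorff dimension of the noise, and one algorithm exploits this without knowing the noise law. For rank-one gradient noise, the best query size and its advantage over both extremes are $\Theta(\sqrt d)$.

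## 1. Introduction

ZO methods replace a stochastic gradient by a few of its directional derivatives. Under a fixed query budget, a method must choose between looking briefly at many samples and looking closely at a few. Lin, Song and Xu [1] call this tension the multi-query paradox. For ZO-Avg they recommend one query per sample, and for ZO-Align, in the stochastic setting, a full set of $d$. They conclude that intermediate sizes have no role to play.

Both rules are linear in the answers, so they use nothing about the shape of the gradient noise. That shape is often special. For example, the gradient of a linear layer on one example is a rank-one matrix. This raises the question studied here: *if every query size is paired with its best aggregator, how can the cost depend on the query size?*

We determine the set of possible cost curves up to its boundary. The contributions are as follows.

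- **A law for all cost curves.** The weights $w_q$ above lie in $[0,1]$ and never increase (Theorem 4.2).
- **The two extreme values.** For $2\le q<d$, ZO-Align is an optimal aggregator if and only if the noise is rotation invariant. A sample probed $q$ times is as useful as its full gradient when $q$ exceeds the dimension of the noise, and is not when $q$ is below it (Theorem 4.3).
- **No further constraints.** Every strictly decreasing sequence in $(0,1)$ occurs. Every intermediate size is the unique best allocation for some problem (Theorem 4.4 and Corollary 4.5).
- **A natural example.** For rank-one noise, $q=2\sqrt d$ beats every mixture of $q=1$ and $q=d$ by a factor of at least $\sqrt d/12$ (Theorem 5.1).

Theorem 4.1 connects these costs to optimization error. The results concern query complexity as $K\to\infty$ with $d$ fixed. Computational cost is not addressed.

## 2. Related Work

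**Linear multi-query estimators.** Duchi et al. [2] prove worst-case upper and lower bounds for ZO methods with several evaluations per sample. Idealized ZO-Align is, up to scaling, the stochastic subspace descent of Kozak et al. [3]. The closest instance-wise analysis is by Chen, Lai, Li and Zhang [4], who compute limiting covariances of averaged multi-query methods. For isotropically sampled directions, their estimators cost at least $d\sigma^2$ in our units. Our local notion of risk follows the first-order theory of Duchi and Ruan [5].

**Structured gradients.** Compressed sensing saves queries when the gradient is known to be sparse [6, 7, 8]. Almost sure recovery of a low-dimensional signal from random projections is also known [9, 10], as is the slicing theory that rules it out below the dimension [11]. Theorem 4.3(ii) applies these facts. Here the structure belongs to the noise, and the algorithm is not told what it is.

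**Tools.** Our cost is the semiparametric information bound for coarsened data [12, 13], and Proposition 3.2 and Theorem 4.1 adapt standard arguments from that theory. Lemma A.1 concerns the Radon transform between Grassmannians, whose harmonic analysis is due to Grinberg [14]. We prove it by an induction in the style of [15, 16]. Lemma A.3 uses a second-moment kernel familiar from sparse regression [17].

To our knowledge, the dependence of the optimal cost on the query size has not been determined before.

## 3. ZO Estimators: From Linear to Optimal Aggregation

### 3.1 Preliminaries

We minimize $f(x)=\mathbb E F(x,\xi)$ over $\mathbb R^d$, where $d\ge2$ and $\xi\sim\mathcal D$. Let $x^*$ be the minimizer. The *gradient noise* is $G=\nabla F(x^*,\xi)$. It has mean zero, law $P$ and variance $\sigma^2=\mathbb E\|G\|^2>0$.

**Assumption 3.1.** Each $F(\cdot,\xi)$ is $L$-smooth, $f$ is $\gamma$-strongly convex with Lipschitz Hessian, and $\mathbb E\|G\|^4<\infty$.

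Only Theorem 4.1 uses this assumption. The noise is *additive* if $F(x,\xi)=f(x)+\langle\xi,x\rangle$. Every centered law is the noise of an additive problem.

We use the idealized oracle of [1]. At iteration $t$ the algorithm picks $x_t$. A fresh sample $\xi_t$ and a fresh standard Gaussian matrix $U_t\in\mathbb R^{d\times q_t}$ are drawn, with $1\le q_t\le d$. The algorithm observes only $U_t$ and $U_t^\top\nabla F(x_t,\xi_t)$. The budget constraint is $\sum_tq_t\le K$.

The column space $V$ of $U$ is a uniformly random $q$-dimensional subspace. Write $\Pi_V$ for the orthogonal projection onto it. Everything that $(U,U^\top G)$ reveals about $G$ is contained in
$$Y_q=(V,\Pi_VG).$$

### 3.2 The Cost of an Aggregator

An *aggregator* is a measurable map $\varphi(V,y)\in\mathbb R^d$. It is *unbiased* if $\mathbb E[\varphi(Y_q)\mid G]=G$. A budget $K$ buys $K/q$ samples, so the average of their aggregates has variance $q\,\mathbb E\|\varphi(Y_q)\|^2/K$. Accordingly, define
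$$C_q=q\min_{\varphi\text{ unbiased}}\mathbb E\|\varphi(Y_q)\|^2 .$$

By the moment formulas in [1], ZO-Avg costs $(q+d+1)\sigma^2$. ZO-Align, rescaled to the unbiased form $\frac dq\Pi_VG$, costs $d\sigma^2$ for every $q$.

An allocation may also mix sizes. A *profile* is a probability vector $\beta=(\beta_1,\dots,\beta_d)$, where $\beta_q$ is the fraction of the budget spent on blocks of size $q$. Its cost is
$$C(\beta)=\min\Big\{\sum_q\frac q{\beta_q}\mathbb E\|\varphi_q(Y_q)\|^2:\ \sum_q\mathbb E[\varphi_q(Y_q)\mid G]=G\Big\},\tag{1}$$
with sums over the support of $\beta$. The profile concentrated on $q$ has cost $C_q$. The choice $\varphi_q=\beta_q\frac dq\Pi_VG$ shows that
$$C(\beta)\le d\sigma^2=C_d\quad\text{for every }\beta.\tag{2}$$

### 3.3 Accuracy Analysis

Lower bounds come from a dual formula. Let $I_q=\mathbb E\|\mathbb E[G\mid Y_q]\|^2$ be the variance explained by $q$ queries. It satisfies $q\sigma^2/d\le I_q\le\sigma^2$.

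**Proposition 3.2.** The minimum in (1) is attained, and
$$C(\beta)=\sup_s\Big\{2\,\mathbb E\langle s(G),G\rangle-\sum_q\frac{\beta_q}q\,\mathbb E\big\|\mathbb E[s(G)\mid Y_q]\big\|^2\Big\}.$$
The supremum may be taken over $L^2(P;\mathbb R^d)$ or over its bounded centered elements. In particular,
$$C(\beta)\ge\frac{\sigma^4}{\sum_q\beta_qI_q/q}.\tag{3}$$

*Proof.* See Appendix B.1.

## 4. Query Allocation Beyond the Dichotomy

### 4.1 The Allocation Problem

An algorithm that simply outputs $x^*$ is perfect on one instance, so risk must be measured over small perturbations of the instance. For a bounded centered scalar function $s(\xi)$, replace $\mathcal D$ by $(1+s/\sqrt K)\mathcal D$. Write $f_{s,K}$ for the resulting objective and $\mathbb E_{s,K}$ for expectation under it. An algorithm with output $\hat x_K$ has *local risk*
$$\mathcal R=\sup_s\ \sup_{M>0}\ \limsup_{K\to\infty}\ \mathbb E_{s,K}\min\big\{K\|\nabla f_{s,K}(\hat x_K)\|^2,\ M\big\}.$$
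It *has profile* $\beta$ if its sizes $q_t$ are predetermined and the fraction of the budget spent at size $q$ tends to $\beta_q$.

**Theorem 4.1.** Under Assumption 3.1:

1. For additive noise, every algorithm with profile $\beta$ has $\mathcal R\ge C(\beta)$.
2. For every problem and every $\beta$, some algorithm with profile $\beta$ has $\mathcal R\le C(\beta)$.
3. One algorithm, given only $d$ and $K$, has $\mathcal R\le\inf_\beta C(\beta)$ on every problem. It chooses its allocation from a pilot run.

*Proof.* See Appendix B.2.

Part 1 places no restriction on the query points, the step sizes or the bias of the algorithm. The algorithm in part 2 may spend $o(K)$ queries at sizes outside the support of $\beta$.

### 4.2 The Shape of the Cost Curve

For $1\le q<d$, define $w_q$ by
$$C_q=\sigma^2\big(q+(d-q)w_q\big).$$
The first term is sampling error. The second is the price of seeing only part of each sample, normalized so that ZO-Align has weight one.

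**Theorem 4.2.** For every centered $P$ with finite positive variance,
$$1\ge w_1\ge w_2\ge\dots\ge w_{d-1}\ge0 .$$

*Proof.* See Appendix B.3.

In particular, $C_{q+1}\le C_q+\sigma^2$. One query too many is cheap, whereas Corollary 4.5 will show that one query too few can be expensive.

The next result describes when the weights reach their extreme values. Let $\dim P$ be the smallest Hausdorff dimension of a Borel set of full $P$-measure.

**Theorem 4.3.** Let $P$ be centered with finite positive variance.

(i) For $2\le q<d$, we have $w_q=1$ if and only if $P$ is rotation invariant.

(ii) For $1\le q<d$, we have $w_q=0$ if $q>\dim P$, and $w_q>0$ if $q<\dim P$.

*Proof.* See Appendix B.4.

So unless the noise is exactly rotation invariant, *every* intermediate size is strictly better than $q=d$. Its cost is also strictly below the costs of ZO-Align and ZO-Avg at any size.

Combining (ii) with Theorem 4.1 gives one algorithm for which
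$$\mathcal R\le(\lfloor\dim P\rfloor+1)\,\sigma^2$$
on every problem. Suppose, for example, that $\xi$ lies on a $k$-dimensional manifold and $\nabla F(x^*,\xi)$ is locally Lipschitz in $\xi$. Then the usual factor $d$ becomes at most $k+1$, although the manifold is unknown.

### 4.3 Every Admissible Curve Occurs

**Theorem 4.4.** Let $1>w_1^*>\dots>w^*_{d-1}>0$. There is a symmetric, compactly supported law $P$ on $\mathbb R^d$ with $w_q=w_q^*$ for all $q$.

*Proof.* See Appendix B.5.

**Corollary 4.5.** Let $2\le q<d$ and $\varepsilon>0$. There is a symmetric, compactly supported law with $\sigma^2=1$ such that:

- $C_q=q$, and every other profile costs strictly more;
- every profile supported on $\{1,\dots,q-1\}\cup\{d\}$ costs at least $d-\varepsilon$.

*Proof.* See Appendix B.6.

The ratio $d/q$ cannot be exceeded, because of (2) and $C_q\ge q\sigma^2$.

The construction spreads the noise over many randomly oriented discs of dimension $q-1$. Seen through fewer than $q$ directions, it looks rotation invariant, so ZO-Align is nearly optimal. The $q$-th direction identifies the disc and the point on it. Further directions add nothing.

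## 5. High-Dimensional Regime

It is observed in [1] that ZO-Avg and ZO-Align nearly coincide when $q\ll d$. Optimal aggregation can still gain a polynomial factor in this regime.

Let $d=n^2$ and $G=ab^\top$, where $a,b\in\mathbb R^n$ are independent, nonzero and rotation invariant, with finite fourth moments. This is the law of the additive noise of the loss $\frac12\|X-ab^\top\|_F^2$. It is also the noise law at the optimum of least squares with $n$ inputs and $n$ outputs, with features $b$ and residuals $a$.

**Theorem 5.1.** For $n\ge16$:

1. $C_{2n}=2n\sigma^2$.
2. Every profile supported on $\{q\le n/4-1\}\cup\{d\}$ costs at least $d\sigma^2/6$.
3. Every profile costs at least $n\sigma^2/8$.

In particular, every minimizer of $C_q$ lies in $(\sqrt d/4-1,\ 2\sqrt d\,]$.

*Proof.* See Appendix B.7.

These separations do not require a singular noise law. They survive, with arbitrarily small loss, when a sufficiently small independent Gaussian vector is added to $G$ (Appendix B.8).

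## 6. Conclusions

The dichotomy of [1] is a property of the two aggregators studied there. With optimal aggregation, the possible weight sequences fill the simplex $1\ge w_1\ge\dots\ge w_{d-1}\ge0$, up to its boundary. The best constant query size can be any number below $d$, and it never exceeds the dimension of the noise by more than one.

Three restrictions matter. The lower bound over all algorithms assumes additive noise, predetermined sizes and Gaussian directions. The statement that $q=d$ is a worst choice refers to the squared gradient norm. Finally, we give no bound on the budget needed before unknown noise structure begins to pay off.

# Appendix

## A. Three Lemmas on Random Subspaces

Write $(x)_j=x(x+1)\cdots(x+j-1)$.

### A.1 Averaging over Hyperplanes

**Lemma A.1.** Let $V\subset W$ be a uniformly random pair of subspaces of $\mathbb R^d$, of dimensions $q$ and $q+1$. If $h(V)$ is centered and square integrable, then
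$$\mathbb E\big(\mathbb E[h(V)\mid W]\big)^2\le\mu_q\,\mathbb E\,h(V)^2,\qquad\mu_q=\frac{q(d-q-1)}{(q+1)(d-q)}.$$

*Proof.* Let $\kappa_q$ be the best constant. An operator and its adjoint have the same norm, so $\kappa_q$ is also the best constant when $V$ and $W$ exchange roles. Taking orthogonal complements then gives $\kappa_q=\kappa_{d-1-q}$. Also $\mu_q=\mu_{d-1-q}$ and $\kappa_0=\mu_0=0$. It therefore suffices to treat $1\le q\le(d-1)/2$, by induction on $q$.

Given $W$, let $V,V'$ be independent uniform hyperplanes of $W$. The left side of the claim equals $\mathbb E\,h(V)h(V')$. Put $V_0=V\cap V'$, which has dimension $q-1$ almost surely. Write
$$V=V_0\oplus\mathbb Rv,\qquad V'=V_0\oplus\mathbb Rv',$$
where $v,v'\in V_0^\perp$ are unit vectors with independent random signs.

Up to sign, $t=\langle v,v'\rangle$ is the inner product of the unit normals of $V$ and $V'$ in $W$. Hence $t^2\sim\mathrm{Beta}(\frac12,\frac q2)$, and
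$$\mathbb E(1-t^2)^j=\frac{(q/2)_j}{((q+1)/2)_j}.$$
By orthogonal invariance, $V_0$ is uniform and independent of $t$. Given both, $(v,v')$ is a uniform pair of unit vectors in $V_0^\perp$ with inner product $t$.

Fix $V_0$ and let $m=\dim V_0^\perp=d-q+1$. The function $v\mapsto h(V_0\oplus\mathbb Rv)$ is even, so it is a sum of spherical harmonics $h_{2l}$ of even degree. The Funk–Hecke formula gives
$$\mathbb E[h(V)h(V')\mid V_0]=\sum_{l\ge0}\lambda_l\|h_{2l}\|_2^2,\qquad\lambda_l=\mathbb E\,Q_{2l}(t).$$
Here $Q_{2l}(t)={}_2F_1(-l,\,l+\frac m2-1;\,\frac{m-1}2;\,1-t^2)$ is the Gegenbauer polynomial with $Q_{2l}(1)=1$. Integrating term by term and applying the Pfaff–Saalschütz identity,
$$\lambda_l={}_3F_2\Big(-l,\ l+\tfrac m2-1,\ \tfrac q2;\ \tfrac{m-1}2,\ \tfrac{q+1}2;\ 1\Big)=\frac{(\frac12)_l\,(\frac{d-2q}2)_l}{(\frac{q+1}2)_l\,(\frac{d-q}2)_l}.$$

Since $2q<d$, this sequence is positive and decreasing. It has $\lambda_0=1$ and $\lambda_1=\frac{d-2q}{(q+1)(d-q)}$. Therefore
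$$\mathbb E[h(V)h(V')\mid V_0]\le\lambda_1\mathbb E[h(V)^2\mid V_0]+(1-\lambda_1)\big(\mathbb E[h(V)\mid V_0]\big)^2 .$$
Take expectations and apply the induction hypothesis to the uniform pair $V_0\subset V$:
$$\kappa_q\le\lambda_1+(1-\lambda_1)\mu_{q-1}=\frac{d-2q}{(q+1)(d-q)}+\frac{q-1}{q+1}=\mu_q.\qquad\square$$

### A.2 Low-Dimensional Laws That Look Rotation Invariant

**Lemma A.2.** Let $0\le k<d$ and $\varepsilon>0$. There is a symmetric law $P^{(k)}$ with $\sigma^2=1$, whose support is compact and has Hausdorff dimension $k$, such that for all $1\le q\le k$:

(a) for almost every $q$-dimensional $V$, the vector $\Pi_VG$ has a density on $V$;

(b) $I_q\le(1+\varepsilon)q/d$.

*Proof.* For $k=0$, take $G=\pm e_1$. Otherwise let $Z$ be uniform on a centered $k$-dimensional disc, with radius $R$ chosen so that $\mathbb E\|Z\|^2=1$. Let $O_1,O_2,\dots$ be independent Haar orthogonal matrices. Given these, let $P_N$ be the average of the laws of $O_1Z,\dots,O_NZ$. Property (a) holds because a fixed $k$-dimensional subspace projects onto almost every $V$.

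Fix $q\le k$ and $V$. Under $P_N$, let $p_N(y)$ be the density of $\Pi_VG$, which exists almost surely, and put
$$m_N(y)=p_N(y)\,\mathbb E[G\mid\Pi_VG=y].$$
Both are averages of $N$ independent, identically distributed terms. By the strong law and Fubini's theorem, almost surely they converge for almost every $y$. Their limits $\bar p$ and $\bar m$ are the corresponding functions for the unconditional law of $O_1Z$. That law is invariant under reflection in $V$, so $\bar m(y)=y\,\bar p(y)$.

We have $\|m_N\|^2/p_N\le R^2p_N$ and $\int p_N=\int\bar p=1$. Generalized dominated convergence gives, almost surely,
$$\int_V\frac{\|m_N\|^2}{p_N}\longrightarrow\int_V\|y\|^2\bar p(y)\,dy=\frac qd .$$
These integrals are at most $R^2$. Averaging over $V$ and the $O_i$ gives $\mathbb E\,I_q(P_N)\to q/d$. Since $I_q(P_N)\ge q/d$ always, Markov's inequality and a union bound provide a realization satisfying (b) for all $q\le k$. $\square$

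### A.3 An Energy Bound on the Explained Variance

**Lemma A.3.** Let $P$ be a symmetric law on the unit sphere, and let $\rho$ be the inner product of two independent samples from $P$. Then
$$I_q\le\frac1q\log\mathbb E(1-\rho)^{-2q}.$$

*Proof.* Fix $\tau>0$ and set $y=U^\top G+\tau z$, with $z$ an independent standard Gaussian vector. Let $\phi_\tau$ be the density of $\tau z$. Given $U$, the density of $y$ is
$$p_U(y)=\int\phi_\tau(y-U^\top g)\,dP(g).$$
Its unconditional density $\bar p$ is centered Gaussian, with variance $1+\tau^2$ in each coordinate.

Write $m=\mathbb E[G\mid U,y]$ and $r(g,g')=\langle g,g'\rangle/(1+\tau^2)$. Jensen's inequality for the posterior law gives
$$\frac{q\langle G,m\rangle}{1+\tau^2}\le\log\int e^{q\,r(G,g')}\,\frac{\phi_\tau(y-U^\top g')}{p_U(y)}\,dP(g').$$
Take expectations. Since $\mathbb E\log(p_U(y)/\bar p(y))\ge0$, we may replace $p_U$ by $\bar p$. A second use of Jensen's inequality yields
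$$\frac{q\,\mathbb E\|m\|^2}{1+\tau^2}\le\log\iint e^{q\,r(g,g')}\Big(\int\frac{p_{g,g'}(y,y)}{\bar p(y)}\,dy\Big)dP(g)\,dP(g').$$
Here $p_{g,g'}$ is the joint density of $U^\top g+\tau z$ and $U^\top g'+\tau z'$, with $z'$ an independent copy of $z$.

The inner integral factors over the $q$ coordinates. After rescaling, each factor is
$$\int_{\mathbb R}\frac{\exp\big(-u^2/(1+r)+u^2/2\big)}{\sqrt{2\pi(1-r^2)}}\,du=\frac1{1-r}.$$
Now use $e^r\le(1-r)^{-1}$. The variable $\rho$ is symmetric, and $(1-r)^{-2q}+(1+r)^{-2q}$ increases with $|r|$. Hence
$$\frac{q\,\mathbb E\|m\|^2}{1+\tau^2}\le\log\mathbb E(1-\rho)^{-2q}.$$

Finally, every bounded continuous $\psi$ satisfies $\mathbb E\|m\|^2\ge2\,\mathbb E\langle G,\psi(U,y)\rangle-\mathbb E\|\psi(U,y)\|^2$. Letting $\tau\to0$ and then taking the supremum over $\psi$ gives $\liminf_{\tau\to0}\mathbb E\|m\|^2\ge I_q$. $\square$

## B. Proofs

### B.1 Proof of Proposition 3.2

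On $L^2(P;\mathbb R^d)$, define the bounded operator
$$As=\big(\sqrt{\beta_q/q}\ \mathbb E[s(G)\mid Y_q]\big)_{q:\beta_q>0},$$
with values in the direct sum of the spaces of square integrable functions of $Y_q$. Its adjoint is $A^*z=\sum_q\sqrt{\beta_q/q}\ \mathbb E[z_q\mid G]$. Substituting $\varphi_q=\sqrt{\beta_q/q}\,z_q$ turns (1) into
$$\min\{\|z\|^2:A^*z=\mathrm{id}\}.$$

The feasible set is a closed affine subspace, and it is nonempty by the choice used for (2). Its element $z^*$ of least norm is orthogonal to $\ker A^*$, so it lies in the closure of the range of $A$. For every $s$,
$$2\langle s,\mathrm{id}\rangle-\|As\|^2=\|z^*\|^2-\|z^*-As\|^2 .$$
The supremum is therefore $\|z^*\|^2$.

Bounded functions are dense. Centering $s$ leaves $\langle s,\mathrm{id}\rangle$ unchanged and does not increase $\|As\|$. Optimizing over $s=c\cdot\mathrm{id}$ gives (3). $\square$

### B.2 Proof of Theorem 4.1

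**Lower bound.** We use the local asymptotic minimax theorem [18, Theorem 3.11.5] in the following form. Suppose that experiments indexed by $h$ have log-likelihood ratios $\langle h,\zeta_K\rangle-\frac12h^\top Jh+o_P(1)$ against $h=0$, where $\zeta_K\Rightarrow N(0,J)$ and $J$ is nonsingular. Then, for any estimators $T_K$ and any matrix $B$,
$$\sup_{S\text{ finite}}\liminf_K\max_{h\in S}\mathbb E_h\min\{\|T_K-Bh\|^2,M\}\ge\mathbb E\min\{\|Z\|^2,M\},$$
where $Z\sim N(0,BJ^{-1}B^\top)$.

Fix a bounded centered $s:\mathbb R^d\to\mathbb R^d$, and consider the perturbations $\langle h,s\rangle$ for $h\in\mathbb R^d$. The noise is additive and $f$ is fixed. The whole run is therefore a function of the algorithm's random seed and the independent pairs $(U_t,U_t^\top\xi_t)$.

A pair of size $q$ has likelihood ratio $1+\langle h,s_q\rangle/\sqrt K$, where $s_q=\mathbb E[s(G)\mid Y_q]$ is bounded and centered. A Taylor expansion and the central limit theorem give the required form, with
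$$J=\sum_q\frac{\beta_q}q\,\mathbb E[s_qs_q^\top].$$
The perturbed gradient at $\hat x_K$ is $\nabla f(\hat x_K)+Bh/\sqrt K$, where $B=\mathbb E[G\,s(G)^\top]$. So we take $T_K=-\sqrt K\,\nabla f(\hat x_K)$.

If $Jh=0$, then $\langle h,s_q\rangle=0$ for any $q$ with $\beta_q>0$, and hence $Bh=\frac dq\,\mathbb E[\Pi_VG\,\langle h,s_q\rangle]=0$. Restrict $h$ to the range of $J$, and let $M\to\infty$. With $J^+$ the pseudoinverse,
$$\mathcal R\ge\operatorname{tr}(BJ^+B^\top)\ge2\operatorname{tr}B-\operatorname{tr}J .$$
The second inequality is $\|B(J^+)^{1/2}-J^{1/2}\|_F^2\ge0$. By Proposition 3.2, the supremum of the right side over $s$ is $C(\beta)$.

**Plans.** A *plan* $\pi$ consists of a profile $\beta'$ with positive entries and bounded aggregators $\varphi_1,\dots,\varphi_{d-1}$ that are Lipschitz in $y$, uniformly in $V$. We complete it by setting
$$\varphi_d(g)=g-\sum_{q<d}\mathbb E_V\,\varphi_q(V,\Pi_Vg).$$
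The constraint in (1) then holds for *every* noise law. Define
$$\Gamma_\pi(g)=\sum_{q\le d}\frac q{\beta'_q}\,\mathbb E_V\|\varphi_q(V,\Pi_Vg)\|^2,\qquad c_\pi=\mathbb E\,\Gamma_\pi(G).$$
A plan has *size at most* $N$ if $N$ bounds all $1/\beta_q'$, as well as the suprema and Lipschitz constants of $\varphi_1,\dots,\varphi_{d-1}$. In that case, for a constant $c$ depending only on $d$,
$$\Gamma_\pi(g)\le cN^3(1+\|g\|^2),\qquad|\Gamma_\pi(g)-\Gamma_\pi(g')|\le cN^3(1+\|g\|+\|g'\|)\|g-g'\|.\tag{4}$$

Fix a countable set of compactly supported Lipschitz functions of $(V,y)$ that is uniformly dense among the compactly supported continuous ones. List all plans built from this set and rational profiles. The list does not depend on $P$.

For every $P$, $\beta$ and $\varepsilon>0$, the list contains a plan with
$$\|\beta'-\beta\|\le\varepsilon,\qquad c_\pi\le C(\beta)+\varepsilon.\tag{5}$$
To see this, let $(\varphi^*_q)$ solve (1), with $\varphi_q^*=0$ where $\beta_q=0$. First fix a positive rational $\beta'$ close to $\beta$. Then approximate each $\varphi_q^*$ with $q<d$ in $L^2$. Conditional expectation is a contraction, so $\varphi_d\to\varphi_d^*$ in $L^2(P)$ as well. This proves (5).

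**The algorithm.** Let $m=\lceil K^{0.9}\rceil$ and $H=\nabla^2f(x^*)$. Steps 1–3 form the pilot. They use $O(m)$ samples, each with $q=d$.

1. Run $m$ steps of stochastic gradient descent from the origin, with step sizes $\eta_t=t^{-0.9}$, and call the result $\tilde x$. The mean squared distances $\delta_t$ to $x^*$ satisfy
$$\delta_{t+1}\le(1-2\gamma\eta_t+2L^2\eta_t^2)\delta_t+2\sigma^2\eta_t^2.$$
Hence $\delta_t=O(\eta_t)$ and $\|\tilde x-x^*\|=O_P(K^{-2/5})$.
2. Average $m$ gradients at $\tilde x$ and at each point $\tilde x+K^{-1/5}e_i$. Finite differences give $\hat H=H+O_P(K^{-1/5})$.
3. Select a plan $\pi_K$ of size at most $\log K$, as described below.
4. Let $K'$ be the remaining budget. For each $q$, query $\lfloor\beta'_qK'/q\rfloor$ samples at $\tilde x$ with size $q$, and average $\varphi_q$ over them. Let $\bar g$ be the sum of these $d$ averages. Output $\hat x_K=\tilde x-\hat H^+\bar g$.

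For part 2 of the theorem, use deterministic plans from (5), with $\varepsilon\to0$ slowly enough to respect the size bound. The algorithm then has profile $\beta$, and $c_{\pi_K}\le C(\beta)+o(1)$.

For part 3, draw $m$ more full gradients at $\tilde x$. Consider those of the first $\lfloor\log K\rfloor$ listed plans that have size at most $\log K$. Choose the one with the smallest empirical mean of $\Gamma_\pi$. By (4), the fourth moment assumption, Chebyshev's inequality and a union bound, these empirical means are uniformly within $o_P(1)$ of $c_\pi$. Then (5) gives $c_{\pi_K}\le\inf_\beta C(\beta)+o_P(1)$.

**Risk.** Fix a perturbation $s$. It changes the law of the pilot by $O(\sqrt{m/K})=o(1)$ in total variation, so the statements in probability above remain valid.

Given the pilot, $\bar g$ is unbiased for $\nabla f_{s,K}(\tilde x)$. Put $e=\bar g-\nabla f_{s,K}(\tilde x)$. The perturbed density is $1+o(1)$ uniformly, and $\|\nabla F(\tilde x,\xi)-G\|\le L\|\tilde x-x^*\|$. Independence of the samples and (4) give
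$$K\,\mathbb E_{s,K}\big[\|e\|^2\mid\text{pilot}\big]\le(1+o(1))\,c_{\pi_K}+o_P(1).\tag{6}$$

The map $\nabla f_{s,K}-\nabla f$ is $O(K^{-1/2})$ at $x^*$ and has Lipschitz constant $O(K^{-1/2})$. Hence $\bar g$ and $\hat x_K-\tilde x$ are $O_P(K^{-2/5})$. A Taylor expansion gives
$$\nabla f_{s,K}(\hat x_K)=-e+(\mathrm{Id}-H\hat H^+)\bar g+O_P(K^{-4/5})=-e+O_P(K^{-3/5}).$$
The function $u\mapsto\min\{\|u\|^2,M\}$ is bounded and Lipschitz, so the remainder does not affect the risk. Conditional Jensen's inequality and (6) complete both upper bounds. $\square$

### B.3 Proof of Theorem 4.2

An unbiased $\varphi$ satisfies $\mathbb E\|\varphi\|^2=\sigma^2+\mathbb E\|\varphi-G\|^2$. Therefore
$$w_q=\frac{q\,\Delta_q}{(d-q)\sigma^2},\qquad\Delta_q=\min_{\varphi\text{ unbiased}}\mathbb E\|\varphi(Y_q)-G\|^2.\tag{7}$$
Thus $w_q\ge0$, and (2) gives $w_q\le1$.

Let $q\le d-2$, and let $\varphi$ attain $\Delta_q$. For a $(q+1)$-dimensional subspace $W$, define $\varphi'(W,y)$ as the average of $\varphi(V,\Pi_Vy)$ over the hyperplanes $V$ of $W$. Since $\Pi_V\Pi_W=\Pi_V$, this aggregator is unbiased.

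For $P$-almost every $g$, the function $h_g(V)=\varphi(V,\Pi_Vg)-g$ is centered and square integrable, and
$$\varphi'(W,\Pi_Wg)-g=\mathbb E[h_g(V)\mid W].$$
Apply Lemma A.1 to each coordinate of $h_g$ and integrate over $g$. This gives $\Delta_{q+1}\le\mu_q\Delta_q$. By (7), that is exactly $w_{q+1}\le w_q$. $\square$

### B.4 Proof of Theorem 4.3

**Part (i).** If $P$ is rotation invariant, then $\mathbb E[G\mid Y_q]=\Pi_VG$. So $I_q=q\sigma^2/d$, and (2) and (3) give $w_q=1$.

Conversely, suppose $w_q=1$. Then $\frac dq\Pi_VG$ is an optimal aggregator. Its first-order optimality condition is
$$\mathbb E\big[(\Pi_VG)^\top\chi(Y_q)\big]=0$$
for every bounded $\chi$ with $\mathbb E[\chi(Y_q)\mid G]=0$. By linearity, $\chi$ may be complex valued.

Given $V$, let $\omega$ be a standard Gaussian vector in $V$, independent of $G$. Define
$$v(\omega)=\int g\,e^{i\langle\omega,g\rangle}\,dP(g),\qquad a(V,\omega)=\Pi_Vv(\omega)-\mathbb E[\Pi_Vv(\omega)\mid\omega],$$
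and set
$$\chi(V,y)=\mathbb E\big[\,\overline{a(V,\omega)}\,e^{i\langle\omega,y\rangle}\,\big|\,V\big].$$
These functions are bounded. We have $\langle\omega,\Pi_Vg\rangle=\langle\omega,g\rangle$ and $\mathbb E[a\mid\omega]=0$. Hence $\mathbb E_V\,\chi(V,\Pi_Vg)=0$ for every $g$. The optimality condition now reads
$$0=\mathbb E\big[\bar a^\top\Pi_Vv(\omega)\big]=\mathbb E\|a\|^2 .$$

Given $\omega$, the space $V$ is the sum of $\mathbb R\omega$ and a uniform $(q-1)$-dimensional subspace of $\omega^\perp$. Therefore
$$\mathbb E\big[\|a\|^2\mid\omega\big]=p(1-p)\,\|\Pi_{\omega^\perp}v(\omega)\|^2,\qquad p=\frac{q-1}{d-1}\in(0,1).$$
The law of $\omega$ has full support and $v$ is continuous. So $v(\omega)$ is a multiple of $\omega$ for every $\omega\ne0$. But $iv$ is the gradient of the characteristic function of $P$. That function is therefore constant on spheres, which means that $P$ is rotation invariant.

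**Part (ii), $q>\dim P$.** This is the standard covering argument, as in [10]. Choose a Borel set $S$ with $P(S)=1$ and Hausdorff dimension below $q$. Fix $g$. The set of directions
$$\Big\{\frac{g'-g}{\|g'-g\|}:g'\in S\setminus\{g\}\Big\}$$
is a locally Lipschitz image of $S\setminus\{g\}$. It can thus be covered by balls with unit centers $u_j$ and radii $\delta_j$, with $\sum_j\delta_j^q$ arbitrarily small.

If $V^\perp$ meets the $j$-th ball, then $\|\Pi_Vu_j\|\le\delta_j$. This has probability $O_d(\delta_j^q)$. So, almost surely, no other point of $S$ has the same projection as $g$.

Let $G'$ be a conditionally independent copy of $G$ given $Y_q$. Then $G'\in S$ and $\Pi_VG'=\Pi_VG$. Since $V$ is independent of $G$, it follows that $G'=G$ almost surely. Hence $\mathbb E[G\mid Y_q]=G$ and $\Delta_q=0$.

**Part (ii), $q<\dim P$.** The number $\dim P$ is the essential supremum of the lower local dimension of $P$ [19, Chapter 10]. Choose $q<\alpha<\alpha'<\dim P$. There are then $r_0>0$ and a compact set of positive measure on which $P(B(g,r))\le r^{\alpha'}$ for all $r\le r_0$. The restriction $\nu$ of $P$ to this set has finite $\alpha$-energy:
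$$\iint\|g-g'\|^{-\alpha}\,d\nu(g)\,d\nu(g')<\infty.$$

The projection and slicing theorems [11, Theorems 9.7 and 10.7] state the following for such a measure. For almost every $q$-dimensional $V$, the projection of $\nu$ is absolutely continuous, and almost all conditional measures of $\nu$ on the fibers of $\Pi_V$ have finite $(\alpha-q)$-energy. In particular, these conditional measures have no atoms.

If $\Delta_q=0$, then for almost every $V$ the point $g$ would be a function of $\Pi_Vg$, $\nu$-almost everywhere. The conditional measures would be point masses, a contradiction. $\square$

### B.5 Proof of Theorem 4.4

Let $\mathcal T=\{\tau:1>\tau_1>\dots>\tau_{d-1}>0\}$. Choose $\varepsilon>0$ so that the cube $\mathcal Q=\prod_q[w_q^*,w_q^*+\varepsilon]$ lies in $\mathcal T$.

Take the laws $P^{(0)},\dots,P^{(d-1)}$ of Lemma A.2, with accuracy $\varepsilon/d$. For $q\le k$, inequality (3) gives $C_q(P^{(k)})\ge d-\varepsilon$. Hence $w_q(P^{(k)})\ge1-\varepsilon$.

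For $\tau\in\mathcal T$, set $\tau_0=1$ and $\tau_d=0$, and define
$$P_\tau=\sum_{k=0}^{d-1}(\tau_k-\tau_{k+1})P^{(k)}.$$
This law is symmetric and compactly supported, with $\sigma^2=1$. Write $w(\tau)$ for its sequence of weights.

**Continuity and lower bound.** An aggregator is square integrable and unbiased for $P_\tau$ exactly when it is so for every $P^{(k)}$. This class does not depend on $\tau$. By (7), $w_q(\tau)$ is an infimum of affine functions of $\tau$. It is therefore concave, and continuous on the open set $\mathcal T$. Minimizing each component separately gives
$$w_q(\tau)\ge\sum_k(\tau_k-\tau_{k+1})\,w_q(P^{(k)})\ge(1-\varepsilon)\tau_q .$$

**Upper bound.** Fix $q$. Let $S$ be the union of the supports of the $P^{(k)}$ with $k<q$. It is compact and has dimension $q-1$. By Theorem 4.3(ii), applied to a mixture of these components, some aggregator $\psi$ recovers $G$ almost surely under each of them. Define
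$$\varphi(V,y)=\begin{cases}\psi(V,y),&y\in\Pi_VS,\\[2pt] \frac dq\,y,&\text{otherwise.}\end{cases}$$

Under $P^{(k)}$ with $k<q$, this equals $G$. Under $P^{(k)}$ with $k\ge q$, it equals $\frac dq\Pi_VG$ almost surely, because $\Pi_VG$ has a density on $V$ and $\Pi_VS$ is Lebesgue null there. So $\varphi$ is unbiased, with $\mathbb E\|\varphi-G\|^2=\tau_q(d-q)/q$. This gives $w_q(\tau)\le\tau_q$.

**Fixed point.** We have shown that $0\le\tau_q-w_q(\tau)\le\varepsilon$ for all $q$. The continuous map $\tau\mapsto w^*+\tau-w(\tau)$ therefore sends $\mathcal Q$ into itself. Brouwer's theorem gives a fixed point, at which $w(\tau)=w^*$. $\square$

### B.6 Proof of Corollary 4.5

We may assume $\varepsilon<1$. Take $P^{(q-1)}$ from Lemma A.2, with accuracy $\varepsilon/d$. Theorem 4.3(ii) gives $C_q=q$.

For $j<q$ we have $I_j/j\le(1+\varepsilon/d)/d<1/q$. For $j\ge q$ we have $I_j/j\le1/j$. By (3), every profile not concentrated on $q$ costs more than $q$. A profile supported on $\{1,\dots,q-1\}\cup\{d\}$ costs at least $d/(1+\varepsilon/d)\ge d-\varepsilon$. $\square$

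### B.7 Proof of Theorem 5.1

The rank-one matrices form a manifold of dimension $2n-1$. Part 1 follows from Theorem 4.3(ii).

The norm of $G$ is independent of its direction, and revealing the norm can only increase the explained variance. So $I_q/\sigma^2$ is at most the value of $I_q$ for $G/\|G\|$.

For that law, $\rho=\rho_1\rho_2$, where $\rho_1,\rho_2$ are the first coordinates of independent uniform unit vectors in $\mathbb R^n$. Their even moments are $\mathbb E\rho_i^{2j}=(\frac12)_j/(\frac n2)_j$. The binomial series gives
$$\mathbb E(1-\rho)^{-2q}=1+\sum_{j\ge1}\frac{(\frac12)_j}{j!}\cdot\frac{(q+\frac12)_j}{(\frac n2)_j}\cdot\frac{(q)_j}{(\frac n2)_j}.$$

Let $q\le n/4-1$. The first factor in each term is at most $\frac12$, and the second is at most $(2q+1)/n$. By Gauss's summation formula, the third factors sum to $2q/(n-2q-2)$. Hence
$$\mathbb E(1-\rho)^{-2q}\le1+\frac{q(2q+1)}{n(n-2q-2)}\le1+\frac{6q^2}d .$$
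Lemma A.3 now gives $I_q/q\le6\sigma^2/d$. Since $I_d/d=\sigma^2/d$, part 2 follows from (3).

For $q>n/4-1$ we have $I_q/q\le\sigma^2/q\le8\sigma^2/n$. Also $6/d\le8/n$, so (3) gives part 3.

The range of the minimizers follows from $d/6>2n$ and $C_q\ge q\sigma^2$. $\square$

### B.8 Stability under Gaussian Smoothing

Replace $G$ by $G+\delta Z$, where $Z$ is an independent standard Gaussian vector. The new observation is a function of $(Y_q,Z)$. By Jensen's inequality and the triangle inequality, $\sqrt{I_q}$ increases by at most $\delta\sqrt d$. So the lower bounds obtained from (3) persist up to $o(1)$ as $\delta\to0$.

For the upper bounds, fix a plan from (5) for the original law, with profile close to the one concentrated on the favorable size. This plan is feasible for every law, and (4) shows that its cost is continuous in $\delta$.

The separations in Corollary 4.5 and Theorem 5.1 therefore also hold, with arbitrarily small loss, for noise laws with smooth positive densities. The favorable profile spends an arbitrarily large fraction of its budget at the same intermediate size. $\square$
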